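\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Xh}{\widehat{\mathcal{X}}}
\newcommand{\D}{\mathcal{D}}

\title{A Short Proof of Xue's Conditions for Reachability Verification
of Stochastic Discrete-time Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the probability that a discrete-time system with
i.i.d.\ disturbances eventually enters a target set. Xue
(arXiv:2302.09843) bounded this probability from above by means of two
bounded functions $v$ and $w$, without assuming that $v$ is non-negative.
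The proof passes to a switched system and takes a limit of time averages.
We give a proof that needs neither. A one-line induction shows that the
constraints force $v\geq 0$, and the textbook induction for non-negative
certificates then gives the bound. The same sign lemma yields the
companion lower bound. In both results it suffices that $v$ and $w$ have
finite one-step expectations and that $w$ is bounded on the appropriate
side. For bounded functions on an invariant state set, Xue's three
$k$-inductive conditions follow with their original constants.
\end{abstract}

\section{Introduction}

A basic task in the verification of a stochastic system is to bound the
probability that it ever visits a given set. Barrier certificates reduce
this question about infinite trajectories to inequalities about a single
step. The classical certificate for an upper bound is a non-negative
function that is at least one on the target and does not increase in
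expectation \cite{prajna,anand}.

Xue \cite{xue23} replaced non-negativity by an inequality involving a
second function. Write $T$ for the one-step expectation operator, and
suppose that the state set is invariant. The central result of
\cite{xue23}, its Proposition~7, says that the reachability probability
is at most $v$ whenever $v$ and $w$ are bounded and
\[
v\geq Tv \ \text{ and } \ v\geq Tw-w \ \text{ off the target},
\qquad v\geq 1 \ \text{ on the target}.
\]
It complements a lower bound from \cite{xue21}, and both bounds are
extended in \cite{xue23} by $k$-induction.

The present paper proves this result from one observation. Shift $w$ so
that $w\geq 0$. Off the target, the two constraints add up to
\[
w+(m+1)v\ \geq\ T(w+mv),\qquad m=0,1,2,\ldots
\]
Hence $w+mv$ is non-negative for every $m$, which is possible only if
$v\geq 0$. From then on $w$ plays no role, and $v$ can be treated as a
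classical certificate. We deduce in this way all the infinite-horizon
conditions that \cite{xue23} obtains by equation relaxation, namely its
Propositions 6--9 and 13--15. Its finite-horizon side results,
Propositions 10--12, are not considered. Our proofs use only elementary
measure theory and none of the results cited below.

\subsection*{Related Work}

The proof in \cite{xue23}, which follows \cite{xue21}, has four steps.
It introduces a switched system that is frozen on the target, rewrites the
constraints for that system, propagates them along its trajectories and
telescopes, and identifies the limit of the resulting time averages with
the reachability probability by \cite[Lemma~2]{xue21}. This is the
gain--bias argument for average-reward Markov decision processes
\cite{hordijk,puterman}. The method was applied to invariance in
\cite{yu}. The recent statements of the two-function conditions in
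\cite[Corollary~3]{cao} and \cite[Section~III-C]{xueong} still refer to
the proof in \cite{xue21}, and we know of no simpler earlier one.

When $v\geq 0$ is assumed, a direct argument is classical: the hitting
probability is the least non-negative supersolution of its first-step
equation. See \cite[Section~1.3]{norris}, and \cite{takisaka,xue24} for
its use in verification. The induction in our proof of
Theorem~\ref{thm:upper} is that argument. The expression $w+mv$ is also
familiar, as the gain--bias approximation to an $m$-step total reward
\cite{puterman}. In the lower bound, $-w$ has a role similar to that of
the generalized ranking supermartingales of \cite{kura}. The sums of
iterates in Section~\ref{sec:k} are a standard device for non-monotonic
Lyapunov functions; compare \cite{ahmadi}.

The inequality $v\geq 0$ can of course be read off at the end of the proof
in \cite{xue23}, since $v$ dominates a probability. Our contribution is to
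obtain it first, without reference to trajectories, and to show that this
one step replaces the averaging argument in all the conditions listed
above.

Section~\ref{sec:pre} states the problem. Section~\ref{sec:main} proves
the sign lemma and the upper and lower bounds. Section~\ref{sec:k} treats
the $k$-inductive conditions, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

We write $\mathbb{N}=\{0,1,\ldots\}$, and $1_A$ for the indicator of a set
$A$. All sets and functions are Borel measurable, and inequalities between
functions hold pointwise.

\subsection{Problem Statement}

Consider the system
\begin{equation}\label{eq:system}
x(l+1)=f(x(l),\theta(l)),\qquad l\in\mathbb{N},
\end{equation}
with states in $\mathbb{R}^n$ and i.i.d.\ disturbances $\theta(l)$ in
$\Theta\subseteq\mathbb{R}^d$. Let $\phi^x$ be its random trajectory with
$\phi^x(0)=x$. We are given a state constraint set $\X$, an initial set
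$\X_0\subseteq\X$ and a target set $\X_r\subseteq\X$. Fix a set
$\Xh\supseteq\X\cup f(\X\times\Theta)$, and put $\D=\X\setminus\X_r$.

\begin{definition}
The reachability probability from $x\in\Xh$ is
\begin{equation}\label{eq:p}
p(x)=\mathbb{P}\big(\exists i\in\mathbb{N}:\ \phi^x(i)\in\X_r
\text{ and } \phi^x(l)\in\X \text{ for all } l\leq i\big).
\end{equation}
Reachability verification asks for a proof that
$\epsilon_1\leq p\leq\epsilon_2$ on $\X_0$, for given
$\epsilon_1,\epsilon_2\in[0,1]$.
\end{definition}

The following assumption is in force only where we say so.

\begin{assumption}\label{as:inv}
$f(\X\times\Theta)\subseteq\X$, and $\Xh$ is taken to be $\X$.
\end{assumption}

Under Assumption~\ref{as:inv}, $p(x)$ is the probability that $\phi^x$
ever enters $\X_r$.

\subsection{The First-Step Equations}

For $g:\Xh\to\mathbb{R}$ and $x\in\X$, let
\[
Tg(x)=\mathbb{E}\big[g(f(x,\theta(0)))\big]
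\]
whenever the expectation exists. Call $g$ \emph{admissible} if
$T|g|<\infty$ on $\D$. Every bounded function is admissible. The operator
$T$ is linear, preserves order and fixes constants.

Define $p_m$ as in \eqref{eq:p}, with the restriction $i<m$. Then $p_0=0$
and $p=\sup_m p_m$. Moreover,
\begin{equation}\label{eq:first}
\begin{cases}
p_{m+1}=Tp_m \ \text{ and } \ p=Tp & \text{on } \D,\\
p_{m+1}=p=1_{\X_r} & \text{on } \Xh\setminus\D.
\end{cases}
\end{equation}
The second line is immediate from the definition. The first follows by
conditioning on $\theta(0)$: a trajectory from $x\in\D$ succeeds at time
$i+1$ exactly when its continuation from $f(x,\theta(0))$ succeeds at
time $i$.

\section{Reachability Verification}\label{sec:main}

We begin with the sign lemma.

\begin{lemma}\label{lem:sign}
Let $v$ and $w$ be admissible, with $w$ bounded below. Suppose that
$v\geq Tv$ and $v\geq Tw-w$ on $\D$, and that $v\geq 0$ on
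$\Xh\setminus\D$. Then $v\geq 0$ on $\Xh$.
\end{lemma}

\begin{proof}
Adding a constant to $w$ does not change $Tw-w$, so assume $w\geq 0$. We
claim that $w+mv\geq 0$ on $\Xh$ for every $m\in\mathbb{N}$. This is clear
for $m=0$, and it is clear outside $\D$ for all $m$. If it holds for $m$,
then on $\D$
\[
w+(m+1)v=(w+v)+mv\ \geq\ Tw+mTv=T(w+mv)\ \geq\ 0 .
\]
This proves the claim. If $v(x)<0$, the claim would fail at $x$ for
large $m$.
\end{proof}

We can now prove the main result. For bounded $v$ and $w$, it is
Proposition~7 of \cite{xue23} when Assumption~\ref{as:inv} holds (the last
constraint is then empty), and Proposition~8 in general.

\begin{theorem}\label{thm:upper}
Let $v$ and $w$ be admissible, with $w$ bounded below, and suppose that
\begin{equation}\label{eq:upper}
\begin{cases}
v\geq Tv & \text{on } \D,\\
v\geq Tw-w & \text{on } \D,\\
v\geq 1 & \text{on } \X_r,\\
v\geq 0 & \text{on } \Xh\setminus\X.
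\end{cases}
\end{equation}
Then $p\leq v$ on $\Xh$. In particular, if $v\leq\epsilon_2$ on $\X_0$,
then $p\leq\epsilon_2$ on $\X_0$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:sign} gives $v\geq 0=p_0$. If $v\geq p_m$, then by
\eqref{eq:first} we have $v\geq Tv\geq Tp_m=p_{m+1}$ on $\D$, and
$v\geq 1_{\X_r}=p_{m+1}$ elsewhere. Hence $v\geq\sup_m p_m=p$.
\end{proof}

The lower bound is the same lemma applied to $p-v$. For bounded functions
it is Proposition~6 of \cite{xue23}, which originates in \cite{xue21}.

\begin{proposition}\label{prop:lower}
Let $v$ and $w$ be admissible, with $w$ bounded above, and suppose that
\begin{equation}\label{eq:lower}
\begin{cases}
v\leq Tv & \text{on } \D,\\
v\leq Tw-w & \text{on } \D,\\
v\leq 1 & \text{on } \X_r,\\
v\leq 0 & \text{on } \Xh\setminus\X.
\end{cases}
\end{equation}
Then $p\geq v$ on $\Xh$. In particular, if $v\geq\epsilon_1$ on $\X_0$,
then $p\geq\epsilon_1$ on $\X_0$.
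\end{proposition}

\begin{proof}
Put $u=p-v$. By \eqref{eq:first}, $u\geq 0$ outside $\D$, while on $\D$
\[
u\geq p-Tv=Tu,\qquad u\geq -v\geq T(-w)-(-w).
\]
Lemma~\ref{lem:sign}, applied to the pair $(u,-w)$, gives $u\geq 0$.
\end{proof}

If $v$ and $w$ are bounded and all four constraints are equalities, the
two bounds give $v=p$. This recovers the characterization of $p$ in
\cite[Theorem~1]{xue21}, from which the constraints were first derived.

\begin{remark}
Under Assumption~\ref{as:inv}, constraint \eqref{eq:upper} certifies
exactly the same thresholds as the classical condition
\cite[Theorem~5]{anand}, which asks for $0\leq u$ and $Tu\leq u$ on $\X$
and $u\geq 1$ on $\X_r$. Indeed, for such a $u$ the pair $(u,0)$ satisfies
\eqref{eq:upper}. Conversely, given $(v,w)$ as in Theorem~\ref{thm:upper},
put $u=\min\{v,1\}$. Then $0\leq u\leq v$ by Lemma~\ref{lem:sign}. We have
$Tu\leq\min\{Tv,1\}\leq u$ on $\D$, and $Tu\leq 1=u$ on $\X_r$. Truncation
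does not preserve polynomials, so the two conditions may still differ
within a fixed class of templates.
\end{remark}

\begin{remark}
The lower bound on $w$ in Theorem~\ref{thm:upper} cannot be omitted. Let
$\Xh=\X=\mathbb{Z}$, with the negative integers as target. From $0$ move
to $\pm1$ with equal probabilities, and from $x\neq 0$ move to
$x+\operatorname{sgn}x$. Then $v(x)=-\operatorname{sgn}x$ and $w(x)=-x$
satisfy \eqref{eq:upper}, but $v(0)=0$ and $p(0)=1/2$.
\end{remark}

\begin{remark}
Proposition~9 of \cite{xue23} takes a bounded $v$ and $\lambda>0$, and
replaces the first two lines of \eqref{eq:lower} by $v\leq\lambda(Tv-v)$
on $\D$. To deduce it, put $u=\max\{v,0\}$. On $\D$, both $(1+\lambda)v$
and $0$ are at most $\lambda Tu$, so $0\leq u\leq\lambda(Tu-u)$. Thus
$(u,\lambda u)$ satisfies \eqref{eq:lower}, and $p\geq u\geq v$.
\end{remark}

\section{$k$-Inductive Reachability Verification}\label{sec:k}

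Throughout this section Assumption~\ref{as:inv} holds and $k\geq 1$ is an
integer. For bounded $g$, independence of the disturbances gives
$T^ig(x)=\mathbb{E}[g(\phi^x(i))]$. The $k$-fold composition of
\eqref{eq:system} is a system of the same form, whose disturbances are
blocks of $k$ original ones. Its trajectories are
$(\phi^x(jk))_{j\in\mathbb{N}}$ and its one-step operator is $T^k$. The
results of Section~\ref{sec:main} therefore apply to it.

We first treat the lower bound, Proposition~13 of \cite{xue23}.

\begin{proposition}
Under Assumption~\ref{as:inv}, let $v,w:\X\to\mathbb{R}$ be bounded and
satisfy
\[
\begin{cases}
v\geq\epsilon_1 & \text{on } \X_0,\\
v\leq T^kv & \text{on } \D,\\
v\leq T^kw-w & \text{on } \D,\\
v\leq 1 & \text{on } \X_r.
\end{cases}
\]
Then $p\geq\epsilon_1$ on $\X_0$.
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:lower} for the $k$-fold composition, the
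subsequence $(\phi^x(jk))_j$ enters $\X_r$ with probability at least
$v(x)$. Whenever it does, so does $\phi^x$.
\end{proof}

The next result is Proposition~14 of \cite{xue23}. We prove it by turning
$v$ into a one-step certificate.

\begin{proposition}
Under Assumption~\ref{as:inv}, let $c\geq 0$, and let
$v,w:\X\to\mathbb{R}$ be bounded and satisfy
\begin{equation}\label{eq:kupper}
\begin{cases}
v\leq\epsilon_2' & \text{on } \X_0,\\
v+c\geq Tv & \text{on } \X,\\
v\geq T^kv & \text{on } \D,\\
v\geq T^kw-w & \text{on } \D,\\
v\geq 1 & \text{on } \X_r.
\end{cases}
\end{equation}
Then $p\leq k\epsilon_2'+k(k-1)c/2$ on $\X_0$.
\end{proposition}

\begin{proof}
Lemma~\ref{lem:sign} for the $k$-fold composition gives $v\geq 0$. Put
$V=\sum_{i=0}^{k-1}T^iv$. Then $V\geq v\geq 1_{\X_r}$ on $\X$, and
$V-TV=v-T^kv\geq 0$ on $\D$. So $(V,0)$ satisfies \eqref{eq:upper}, and
$p\leq V$. Iterating the second line of \eqref{eq:kupper} gives
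$T^iv\leq v+ic$. Hence $V\leq kv+k(k-1)c/2$.
\end{proof}

\begin{remark}
If the second line of \eqref{eq:kupper} is replaced by $\alpha v\geq Tv$
on $\X$, with $\alpha>0$, then $T^iv\leq\alpha^iv$. The same proof gives
$p\leq\epsilon_2'\sum_{i=0}^{k-1}\alpha^i$ on $\X_0$, a variant also noted
in \cite{xue23}.
\end{remark}

The hypotheses of the last condition, Proposition~15 of \cite{xue23},
mention the system frozen on the target. Its one-step operator $S$ is
given by $Sg=Tg$ on $\D$ and $Sg=g$ on $\X_r$. Like $T$, it is linear,
preserves order and fixes constants.

\begin{proposition}
Under Assumption~\ref{as:inv}, let $c\geq 0$, and let
$v,w:\X\to\mathbb{R}$ be bounded and satisfy
\[
\begin{cases}
v\leq\epsilon_2' & \text{on } \X_0,\\
v+c\geq Tv & \text{on } \D,\\
v\geq S^kv & \text{on } \X,\\
v\geq Tw-w & \text{on } \D,\\
v\geq 1 & \text{on } \X_r.
\end{cases}
\]
Then $p\leq\epsilon_2'+(k-1)c/2$ on $\X_0$.
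\end{proposition}

\begin{proof}
The inequalities $v\geq Sw-w$ and $v+c\geq Sv$ hold on all of $\X$, since
on $\X_r$ they read $v\geq 0$ and $c\geq 0$. Put
$A=\frac1k\sum_{i=0}^{k-1}S^i$, $V=Av$ and $W=Aw$. As $A$ preserves order
and commutes with $S$,
\[
V\geq SW-W,\qquad V-SV=\tfrac1k(v-S^kv)\geq 0 .
\]
Also $V=v\geq 1$ on $\X_r$, and $S$ agrees with $T$ on $\D$. So $(V,W)$
satisfies \eqref{eq:upper}, and $p\leq V$. Finally, $S^iv\leq v+ic$ gives
$V\leq v+(k-1)c/2$.
\end{proof}

\section{Conclusion}\label{sec:con}

In the upper-bound condition of \cite{xue23}, the auxiliary function $w$
serves only to certify that $v$ is non-negative. Proving this directly
reduces the theorem to two short inductions, with no switched system and
no limit of time averages. The lower bound and the three $k$-inductive
conditions then follow by substitution, without any further limiting
argument.

\end{document}
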